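# A SHORT CONVERGENCE PROOF FOR THE SHORTER-STEP TRUST REGION ALGORITHM

Claude

*Autonomous unpublished manuscript*

**Abstract.** Shahabuddin's shorter-step algorithm minimizes a partially separable function using one trust region radius per element. We give a short, self-contained proof of its convergence theorems. As in the original, the objective is bounded below, its elements are twice continuously differentiable, and the radii follow the parallel criterion.

The main theorem gives second order convergence for unconstrained problems, with exact, bounded Hessians and steps that exploit negative curvature. We obtain all its conclusions without the original Lipschitz assumption on the Hessians. First order convergence is proved for convex constraints, given a uniformly continuous criticality measure and Powell's growth condition on the curvature of each elemental model along its projected step. One telescoping inequality replaces the counting of iterations, and one lemma treats positive and negative curvature together.

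**Key words.** structured trust region, partial separability, global convergence, second order convergence, potential function

**AMS subject classifications.** 90C30, 65K05

## 1. Introduction.

A trust region method minimizes a quadratic model near the current point, and it resizes the permitted neighborhood according to how well the model predicted the outcome. We consider such a method for

$$(P)\qquad \min_{x\in X} f(x),\qquad f=\sum_{i=1}^p f_i ,$$

with $X\subseteq\mathbb R^n$ closed and convex. The objective is **partially separable**: each **element function** $f_i:\mathbb R^n\to\mathbb R$ depends on $x$ only through its orthogonal projection $P_ix$ onto a subspace.

Conn, Gould, Sartenaer and Toint [1] proposed giving each element its own radius. Shahabuddin [9] simplified their update rule and added a *shorter-step condition*. The main result of that report, [9, Theorem 6.7], carries Moré's second order theory [3] over to the new algorithm. It rests on a first order analysis, [9, Theorems 5.3–5.5], which admits unbounded model Hessians in the manner of Powell [6]. We reprove both, with three simplifications.

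First, Powell's argument, as used in [9], divides the iterations according to the proportion of earlier successes. One class is compared with a sequence of repeated indices, and the other with a geometric series. The recent single-radius treatment of Rieussec and Bastin also relies on Powell's lemma [7, Lemma 3.3]. We use one telescoping inequality instead. Adding a function of the radius to $f$ is a known device [2], [7], but we have not seen the logarithmic function used here elsewhere.

Second, [9] proves a lower limit, then a limit along successful iterations, and then treats the case of finitely many successes. We obtain the full limit at once by starting with the confinement argument of Shultz, Schnabel and Byrd [10] (see [5, Theorem 4.6]). All Taylor estimates then take place on a compact set.

Third, negative curvature and convergence to a positive definite limit point are analyzed separately in [9], as they are for a single radius in [8]. Here the predicted decrease is bounded below by a multiple of $|\lambda_k|\,\|s_k\|^2$, where $s_k$ is the step and $\lambda_k$ is the least eigenvalue of the Hessian. This bound does not depend on the sign of $\lambda_k$, so the separate local analysis [9, Theorem 6.8] is not needed.

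Sections 2 and 3 specify the algorithm and its steps. Section 4 gives the update rule and two lemmas on the radii. Sections 5 and 6 prove the first and second order theorems. No result from the references is used in the proofs.

## 2. The Shorter-Step Algorithm.

Norms are Euclidean. Let $x_0\in X$ and $\mathcal L:=\{x\in X: f(x)\le f(x_0)\}$. Two assumptions hold throughout.

**Assumption 2.1.** *The objective $f$ is continuous, and $\inf_{\mathcal L}f>-\infty$.*

**Assumption 2.2.** *The elements $f_i$ are of class $C^2$ on an open set $U\supseteq\mathcal L$.*

Continuity of $f$ is tacit in [9]. It ensures that $\mathcal L$ is closed.

**The models.** At the iterate $x_k$, let $g_k:=\nabla f(x_k)$ and

$$m_{i,k}(s):=\nabla f_i(x_k)^Ts+\tfrac12 s^TB_{i,k}s,\qquad m_k:=\sum_{i=1}^p m_{i,k},$$

where the matrices $B_{i,k}$ are such that $m_{i,k}(s)=m_{i,k}(P_is)$. For a trial step $s_k$, write $s_{i,k}:=P_is_k$ and

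$$\delta m_k:=-m_k(s_k),\qquad r_k:=\frac{f(x_k)-f(x_k+s_k)}{\delta m_k}.$$

Element $i$ has a radius $\Delta_{i,k}>0$, and $\Delta_{\min,k}:=\min_i\Delta_{i,k}$.

**Criticality measure.** First order criticality is measured by $\alpha_k=\alpha(x_k)\ge0$, which equals $\|g_k\|$ when $X=\mathbb R^n$. The formula for $\alpha$ in the constrained case plays no role below. In [9], $\alpha$ is uniformly continuous on $\mathcal L$. We need only the following consequence.

**Assumption 2.3.** *For each $\epsilon>0$ there is $h>0$ such that $\alpha_j\ge\epsilon$ whenever $j>k$, $\alpha_k\ge2\epsilon$ and $\|x_j-x_k\|<h$.*

**Model curvature.** Powell's growth condition takes the following form.

**Assumption 2.4.** *The numbers $\beta_k\ge1$ are nondecreasing, $\sum_k1/\beta_k=\infty$, and $|s_{i,k}^TB_{i,k}s_{i,k}|\le\beta_k\|s_{i,k}\|^2$ for all $i,k$.*

The last inequality is the one on which [9, Lemma 5.1] relies. The printed definition of $\beta_k$ in [9] gives it only with $\|s_k\|^2$ on the right. Section 5 shows that first order convergence fails under that literal reading. The distinction does not affect the main theorem.

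**2.5. The algorithm.** *Fix $0<\mu_1\le\mu_2<1$ and positive initial radii. For $k=0,1,\dots$:*

1. *Terminate if $x_k$ is a local minimizer. Otherwise form the models.*
2. *Choose $s_k$ satisfying (3.1) and (3.2), with $x_k+s_k\in X$ and $\|s_{i,k}\|\le\Delta_{i,k}$ for every $i$.*
3. *If $r_k\ge\mu_1$, the iteration is* successful *and $x_{k+1}=x_k+s_k$. Otherwise $x_{k+1}=x_k$.*
4. *Obtain the new radii from Criterion 4.1.*

We consider infinite runs. The ratio $r_k$ must be defined, so (3.1) gives $\delta m_k>0$. The iterates lie in $\mathcal L$, and $f(x_k)$ decreases to a finite limit $f_\infty$.

**The elemental errors.** Put

$$e_{i,k}:=f_i(x_k+s_k)-f_i(x_k)-m_{i,k}(s_k),\qquad\text{so that}\qquad \sum_{i=1}^p e_{i,k}=(1-r_k)\,\delta m_k. \tag{2.1}$$

Suppose $\{x_k\}$ is bounded. Its closure is then a compact subset of $U$. Hence there are $\rho>0$ and a compact set $K\subset U$ containing the closed ball of radius $\rho$ about every iterate. Replacing $s_k$ by $s_{i,k}$ does not change $e_{i,k}$. So if $\|s_{i,k}\|\le\rho$, Taylor's theorem gives

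$$e_{i,k}=\tfrac12\,s_{i,k}^T\big(\nabla^2f_i(y)-B_{i,k}\big)s_{i,k}\quad\text{for some } y\in K \text{ with } \|y-x_k\|\le\|s_{i,k}\|. \tag{2.2}$$

## 3. The Conditions on the Step.

For fixed $\kappa,\kappa'>0$, the sufficient decrease condition and the shorter-step condition of [9] are

$$\delta m_k\ge\kappa\,\alpha_k\min\Big(\frac{\alpha_k}{\beta_k},\,\Delta_{\min,k},\,1\Big), \tag{3.1}$$

$$\delta m_k\ge\kappa'\alpha_k\|s_k\|. \tag{3.2}$$

By (3.2), every iteration, successful or not, satisfies

$$f(x_k)-f(x_{k+1})\ge\mu_1\kappa'\alpha_k\|x_{k+1}-x_k\|. \tag{3.3}$$

## 4. The Trust Region Update Mechanism.

The convergence theorems of [9] concern the following rule. Fix $0<\gamma_1\le\gamma_2<1\le\gamma_3\le\gamma_4$, and let $\eta:=(1-\mu_2)/p$.

**4.1. Parallel criterion.** *The iteration scores $2$ if $r_k\ge\mu_2$, $0$ if $r_k<\mu_1$, and $1$ otherwise. Element $i$ scores $2$, and is called* good, *if $e_{i,k}\le\eta\,\delta m_k$. It scores $0$ if $e_{i,k}>(1-\mu_1)\delta m_k/p$, and $1$ otherwise. The sum of the two scores determines the allowed change in the radius:*

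| Sum of scores | 0 | 1 | 2 | 3 | 4 |
|---|---|---|---|---|---|
| $\Delta_{i,k+1}/\Delta_{i,k}$ | $[\gamma_1,\gamma_2]$ | $[\gamma_2,1]$ | $1$ | $[1,\gamma_3]$ | $[1,\gamma_4]$ |

We use only three properties of this rule.

- **(U1)** Each radius changes by a factor in $[\gamma_1,\gamma_4]$.
- **(U2)** The radius of a good element does not shrink.
- **(U3)** On an unsuccessful iteration no radius grows, and some radius is multiplied by at most $\gamma_2$.

All three can be read from the table. For (U3), note that $r_k<\mu_1$ and (2.1) force some element to score $0$.

**LEMMA 4.2.** *Let $\{u_k\}$ be positive and nonincreasing. Suppose that, for all large $k$, every element with $\|s_{i,k}\|\le u_k$ is good. Then there is $c>0$ such that $\Delta_{\min,k}\ge c\,u_k$ for all $k$.*

*Proof.* Let the hypothesis hold for $k\ge k_0$, and choose $c\in(0,\gamma_1]$ so that the conclusion holds for $k\le k_0$. By (U2), a radius that shrinks at an iteration $k\ge k_0$ has $\Delta_{i,k}\ge\|s_{i,k}\|>u_k$. So (U1) gives $\Delta_{\min,k+1}\ge\min(\Delta_{\min,k},\gamma_1u_k)$, and the conclusion follows by induction. ∎

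For $p=1$, the next statement is essentially Powell's lemma [6]. Its proof is our replacement for the counting argument.

**LEMMA 4.3.** *Let $\{t_k\}$ be positive and nonincreasing. If $\Delta_{\min,k}\ge t_k$ and $\delta m_k\ge t_k$ for all large $k$, then $\sum_kt_k<\infty$.*

*Proof.* Define

$$\Phi_k:=t_k\sum_{i=1}^p\log\Big(1+\frac{\Delta_{i,k}}{t_k}\Big)\ge0 .$$

The function $t\mapsto t\log(1+\Delta/t)$ is increasing, since its derivative is $\log(1+v)-v/(1+v)>0$, where $v=\Delta/t$. Replacing $t_{k+1}$ by $t_k$ in $\Phi_{k+1}$ therefore gives

$$\Phi_{k+1}-\Phi_k\le t_k\sum_{i=1}^p\log\frac{t_k+\Delta_{i,k+1}}{t_k+\Delta_{i,k}} .$$

Let $k$ be large, and put $a:=\log\frac{2}{1+\gamma_2}>0$ and $b:=p\log\gamma_4\ge0$. If the iteration is unsuccessful, the sum is at most $-a$, by (U3) and $\Delta_{i,k}\ge t_k$. If it is successful, the sum is at most $b$ by (U1), while $f$ falls by at least $\mu_1t_k$. In both cases

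$$a\,t_k\le\Phi_k-\Phi_{k+1}+\frac{a+b}{\mu_1}\big(f(x_k)-f(x_{k+1})\big).$$

The right side telescopes, and both $\Phi_k$ and $f(x_k)$ are bounded below. ∎

## 5. First Order Convergence Analysis.

The following theorem contains the conclusions of [9, Theorems 5.3–5.5].

**THEOREM 5.1.** *Under Assumptions 2.1–2.4, the iterates of Algorithm 2.5 satisfy $\alpha_k\to0$.*

*Proof.* Suppose that $\alpha_k\ge2\epsilon>0$ infinitely often. Take $h$ from Assumption 2.3, and choose $q$ with $\alpha_q\ge2\epsilon$ and $f(x_q)-f_\infty<\mu_1\kappa'\epsilon h$. If $k>q$ and $\alpha_q,\dots,\alpha_{k-1}\ge\epsilon$, then summing (3.3) gives

$$\|x_k-x_q\|\le\frac{f(x_q)-f(x_k)}{\mu_1\kappa'\epsilon}<h,$$

and hence $\alpha_k\ge\epsilon$. By induction, $\alpha_k\ge\epsilon$ for all $k\ge q$, and $\{x_k\}$ is bounded.

Thus (2.2) applies, and the elemental Hessians are bounded on $K$. By Assumption 2.4 and (3.2), there is $C>0$ such that

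$$e_{i,k}\le C\beta_k\|s_{i,k}\|^2\le C\beta_k\|s_{i,k}\|\,\frac{\delta m_k}{\kappa'\epsilon}$$

whenever $k\ge q$ and $\|s_{i,k}\|\le\rho$. So for $k\ge q$, element $i$ is good if $\|s_{i,k}\|\le\min(\rho,\eta\kappa'\epsilon/C)/\beta_k$.

Lemma 4.2 now gives $\Delta_{\min,k}\ge c/\beta_k$. Then (3.1) gives $\delta m_k\ge\kappa\epsilon\min(\epsilon,c,1)/\beta_k$ for $k\ge q$. Applying Lemma 4.3 to a small multiple of $1/\beta_k$ yields $\sum_k1/\beta_k<\infty$, contrary to Assumption 2.4. ∎

**An example.** This example is not used in the proofs. It shows why Assumption 2.4 must involve the projected step.

For $x=(y,z)\in X=\mathbb R^2$, let $f_1=y^2/2$ and $f_2=z^2/2$. Start at $(0,2)$ with unit radii, and set $\gamma_1=\gamma_2=\kappa=\kappa'=\frac12$, $\gamma_3=\gamma_4=1$ and $M=3/\mu_1$. Model $f_2$ exactly. At iterations $2j$ and $2j+1$, give the model of $f_1$ the second derivative $-4^jM$, and take

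$$s_{2j}=(2^{-j},-1),\qquad s_{2j+1}=(0,-2^{-j-1}).$$

Both steps satisfy (3.1) and (3.2). The first is rejected and halves the first radius. The second is accepted and changes no radius. All overall and elemental Rayleigh quotients normalized by $\|s_k\|^2$ are at most $M$ in absolute value. Yet the iterates converge to the noncritical point $(0,1)$.

## 6. Second Order Convergence for the Unconstrained Case.

In this section Assumptions 2.3 and 2.4 are replaced by the following hypotheses from [9].

**Assumption 6.1.** *We have $X=\mathbb R^n$, $\alpha_k=\|g_k\|$ and $B_{i,k}=\nabla^2f_i(x_k)$. For some $\chi_H\ge1$, the Hessians of $f$ and of each $f_i$ have norm at most $\chi_H$ on $\mathcal L$.*

Under either normalization, the numbers $\beta_k$ of [9] are now at most $1+\chi_H$. Enlarging $\beta_k$ only weakens (3.1), so we take $\beta_k:=1+\chi_H$.

Let $\lambda(x)$ be the least eigenvalue of $\nabla^2f(x)$, which is continuous on $U$, and let $\lambda_k:=\lambda(x_k)$. Throughout this section the steps also satisfy the two further conditions of [9, Theorem 6.7]:

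$$\delta m_k\ge-\kappa'\lambda_k\|s_k\|^2, \tag{6.1}$$

$$\|s_k\|\ge\Delta_{\min,k}\quad\text{if}\quad-\lambda_k\Delta_{\min,k}\ge\|g_k\|. \tag{6.2}$$

**LEMMA 6.2.** *The gradients $g_k$ tend to zero.*

*Proof.* Assumption 2.4 holds, so by Theorem 5.1 it suffices to check Assumption 2.3. For convex $\mathcal L$ this is immediate from the Hessian bound.

In general, let $\sigma>0$ be the decrease in $f$ at the first successful iteration. (If there is none, there is nothing to check.) Put $h:=\min(\epsilon/\chi_H,\sigma/(2\epsilon))$. Suppose that $j>k$, $0<\|x_j-x_k\|<h$ and $\|g_j\|<\epsilon$. Then $f(x_j)\le f(x_0)-\sigma$. On the longest initial piece of the segment from $x_j$ to $x_k$ that lies in $\mathcal L$, we have $\|\nabla f\|<2\epsilon$, and hence $f<f(x_j)+2\epsilon h\le f(x_0)$. By continuity, that piece is the whole segment. So $\|g_k\|<2\epsilon$, as required. ∎

The remaining second order conclusions all come from the next lemma.

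**LEMMA 6.3.** *Suppose that $\{x_k\}$ is bounded and that $|\lambda_k|\ge\epsilon>0$ for all large $k$. Then $\inf_k\Delta_{\min,k}>0$. Moreover, for all large $k$, $\lambda_k>0$ and iteration $k$ is successful.*

*Proof.* From $0<\delta m_k\le\|g_k\|\|s_k\|-\frac12\lambda_k\|s_k\|^2$ we get the standard bound

$$\lambda_k\|s_k\|\le2\|g_k\|. \tag{6.3}$$

Using (3.2) and (6.3) when $\lambda_k>0$, and (6.1) otherwise, we obtain

$$\delta m_k\ge\tfrac12\kappa'\,|\lambda_k|\,\|s_k\|^2. \tag{6.4}$$

These two inequalities hold at every iteration, without the hypotheses of the lemma.

The elemental Hessians are uniformly continuous on $K$. By (2.2) and (6.4), there is therefore $u\in(0,\rho]$ such that, for large $k$,

$$\|s_{i,k}\|\le u\quad\Longrightarrow\quad e_{i,k}\le\tfrac12\eta\kappa'\epsilon\|s_{i,k}\|^2\le\eta\,\delta m_k. \tag{6.5}$$

Lemma 4.2 gives $\Delta_{\min,k}\ge c>0$ for all $k$.

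For all large $k$ we have $\|g_k\|\le\epsilon c$ and $f(x_k)-f(x_{k+1})<\mu_1\kappa'\epsilon c^2$. Suppose that $\lambda_k\le-\epsilon$ for such a $k$. Then (6.2) and (6.1) give $\delta m_k\ge\kappa'\epsilon c^2$, so the iteration is unsuccessful. Hence $\lambda_{k+1}=\lambda_k$, and the same reasoning applies to every later iteration. By (U3), the product of the radii tends to zero, although it is at least $c^p$. This is a contradiction.

So $\lambda_k\ge\epsilon$ for large $k$, and $s_k\to0$ by (6.3). By (6.5), all elements are eventually good. Then no radius shrinks, by (U2), and the iterations are successful, by (U3). ∎

We can now prove the main theorem of [9], without the Lipschitz hypothesis [9, Assumption 6.4]. Part (d) includes [9, Theorem 6.8].

**THEOREM 6.4.** *Let Assumptions 2.1, 2.2 and 6.1 hold, and let Algorithm 2.5 generate $\{x_k\}$ with steps that also satisfy (6.1) and (6.2). Then:*

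*(a) $g_k\to0$.*

*(b) If the iterates are bounded, the Hessian is positive semidefinite at one or more of their limit points.*

*(c) The Hessian is positive semidefinite at every isolated limit point.*

*(d) If the Hessian is nonsingular at a limit point $x_*$, then it is positive definite there, $x_k\to x_*$, only finitely many iterations are unsuccessful, and $\inf_k\Delta_{\min,k}>0$.*

*Proof.* (a) This is Lemma 6.2.

(b) Otherwise, compactness and the continuity of $\lambda$ give $\limsup_k\lambda_k<0$, which Lemma 6.3 excludes.

(c) and (d). Let $x_*$ be an isolated limit point with $\lambda(x_*)\ne0$. We show that $x_k\to x_*$, following an argument of Moré and Sorensen [4].

Choose $h,\epsilon>0$ so that the closed ball of radius $2h$ about $x_*$ lies in $U$, contains no other limit point, and has $|\lambda|\ge\epsilon$ throughout. When $x_k$ is in this ball, (6.4) gives

$$f(x_k)-f(x_{k+1})\ge\tfrac12\mu_1\kappa'\epsilon\,\|x_{k+1}-x_k\|^2,$$

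so $\|x_{k+1}-x_k\|\le h$ if $k$ is large. The compact shell $h\le\|x-x_*\|\le2h$ contains no limit point, so it is visited only finitely often. Hence, for large $k$, $\|x_k-x_*\|<h$ implies $\|x_{k+1}-x_*\|<h$. The iterates thus eventually stay in a ball in which $x_*$ is their only limit point, and $x_k\to x_*$.

Lemma 6.3 now shows that $\lambda(x_*)>0$, that the iterations are eventually successful, and that $\inf_k\Delta_{\min,k}>0$. In particular, no isolated limit point has $\lambda(x_*)<0$, which proves (c).

In (d), nonsingularity gives $\lambda(x_*)\ne0$ and makes $x_*$ an isolated zero of $\nabla f$. By (a), every limit point is a zero of $\nabla f$. So $x_*$ is an isolated limit point, and the conclusions just obtained apply. ∎

## 7. Conclusions.

The convergence theory of the shorter-step algorithm needs only two facts about the radii: the lower bound of Lemma 4.2 and the summability of Lemma 4.3. Inequality (6.4) then lets one argument handle saddle points and minimizers. The parallel criterion enters only through (U1)–(U3), so Theorems 5.1 and 6.4 hold, under their stated assumptions, for any update with those properties. We make no claim about the sloped and combined criteria, for which [9] also gives no convergence proof.
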